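# Sharp Limits on Stepsize Growth in the Line-search-free Decentralized Method ADOLF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ADOLF, the line-search-free decentralized method of Chen, Kuruzov and Scutari, in its global-averaging version with the tuning for strongly convex losses. This tuning lets the stepsize grow by a factor of order $k^\beta$ over $k$ iterations, and convergence under local smoothness has been stated for every $\beta$. We prove that convergence on all networks and all locally smooth, strongly convex losses holds exactly when $\beta\le 1$. In that range the convergence is linear. For every $\beta>1$ we construct $C^\infty$ strongly convex losses, on any sufficiently long ring or on two weakly coupled agents, for which the iterates are unbounded. Globally smooth losses have a different threshold: a nonincreasing sequence of growth factors guarantees convergence on all networks if and only if it tends to one. In particular, the growth cap cannot be removed.

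## I. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(x),\tag{P}$$

in which $m\ge2$ agents communicate over a fixed, undirected, connected graph and agent $i$ knows only the strongly convex loss $f_i$.

The method ADOLF [1] solves (P) with a stepsize computed from successive gradients. It needs no line-search and no problem or network constant. Its tuning for strongly convex losses also imposes a prescribed cap on the ratio of consecutive stepsizes. Theorem 2 of [1] states linear convergence, under only *local* smoothness, for every cap of the form

$$\frac{\alpha_k}{\alpha_{k-1}}\le\Big(\frac{k+\beta_1}{k+1}\Big)^{\beta_2}.\tag{1}$$

The cap limits how quickly the method can recover from a small stepsize, and the centralized rule behind ADOLF [2] allows geometric growth. It is therefore natural to ask how far (1) can be relaxed. We show that it can be relaxed to any subexponential growth under global smoothness, and that it must be *tightened* under local smoothness.

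### A. Literature review

ADOLF combines the Condat–Vũ splitting [3], [4] with a stepsize rule of Malitsky–Mishchenko type [2]. When the ratio of the primal and dual stepsizes is **fixed**, adaptive primal-dual methods tolerate geometric growth [5], [6]. The tuning of [1] for merely convex losses keeps this ratio monotone and needs no cap either.

The strongly convex tuning fixes the **product** of the two stepsizes. The metric of the analysis then changes with the stepsize, as in ADMM with a variable penalty. The classical safeguard in this situation is summability of the changes [7]–[9], and the decentralized method [12] uses a summable budget for locally smooth losses. The recent work [10] relaxes summability for ADMM but assumes bounded iterates. Nonsummable polynomial growth is used in the backtracking method [11] for globally smooth losses, and in [1] for locally smooth ones. We know of no earlier divergence example for ADOLF's growth cap.

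Our constructions use two known ideas. One is to reveal the loss as the algorithm queries it [13]. The other is to interpolate polygonal data by smooth convex functions, developed in depth by Bolte and Pauwels [14]; we need only an elementary version.

### B. Main contributions

*1. The critical exponent under local smoothness is one.* Let $\beta=(\beta_1-1)\beta_2$. For $\beta\le1$ we prove that the iterates are bounded and converge linearly on every network (Theorem 1). For every $\beta>1$ we construct $C^\infty$ strongly convex losses, on long rings or two weakly coupled agents, with unbounded iterates (Theorem 2). Thus Theorem 2 of [1] is false as stated for $\beta>1$, and the range in which we restore its convergence claim cannot be enlarged.

*2. The threshold under global smoothness.* Any subexponential growth gives linear convergence; this is essentially the argument of [1]. We prove that no geometric growth is safe. On every network with a sufficiently small spectral gap, it causes divergence on scalar, globally smooth, strongly convex losses (Theorem 3).

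In both examples the stepsizes are those that ADOLF's own rule computes from fixed losses. All agents use the same stepsize throughout.

## II. The Algorithm and Its Convergence Analysis

**Assumption 1** (Losses). Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex for some $\mu>0$ and has a locally Lipschitz gradient.

**Assumption 2** (Network). $W=(1-c)I+c\widetilde W$, where $c\in(0,1/2)$ and $\widetilde W$ is a symmetric, doubly stochastic matrix that is positive exactly on the diagonal and on the edges of the graph.

We stack the agents' variables as the rows of $\mathbf X\in\mathbb R^{m\times d}$ and set $F(\mathbf X)=\sum_i f_i(x_i)$. Every row of $\mathbf X^*$ equals the solution of (P). Matrix norms are Frobenius norms.

### A. ADOLF with the strongly convex tuning

Fix $c_1,c_2\in(0,1)$ and $\sigma\in(0,c_1/2)$, and put

$$S=\sigma(I-W),\qquad \theta=\tfrac12-\sigma/c_1,\qquad \tau=\tfrac12-\sigma-\theta>0 .$$

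Note that $0\preceq S\preceq\sigma I$. Given $\mathbf X^{-1},\mathbf X^0$ and $\alpha_0>0$, with $\mathbf D^0=0$ and $\gamma_0=1$, the method iterates

$$\begin{aligned}\mathbf D^{k+1}&=\mathbf D^k+\alpha_k^{-1}S\big(\mathbf X^k+\gamma_k(\mathbf X^k-\mathbf X^{k-1})\big),\\ \mathbf X^{k+1}&=\mathbf X^k-\alpha_k\big(\nabla F(\mathbf X^k)+\mathbf D^{k+1}\big).\end{aligned}\tag{2}$$

For $k\ge1$, it sets $\gamma_k=\alpha_k/\alpha_{k-1}$, where

$$\alpha_k=\min\{\theta/L_k,\ \bar\gamma_k\alpha_{k-1}\},\qquad \bar\gamma_k=\min\{\sqrt{1+c_2\gamma_{k-1}},\ 1+\epsilon_k\}.\tag{3}$$

Here $L_k=\|\nabla F(\mathbf X^k)-\nabla F(\mathbf X^{k-1})\|/\|\mathbf X^k-\mathbf X^{k-1}\|$, and $\theta/L_k=\infty$ if $\mathbf X^k=\mathbf X^{k-1}$. This is Algorithm 1 of [1] with $\sigma^k=\sigma/\alpha_k^2$ and $\pi^k(\alpha)=(1+\epsilon_k)\alpha$; see Remark 1 there.

We call $\{\epsilon_k\}$ the *growth policy*. By induction $\gamma_k<2$, so we may assume $0\le\epsilon_k\le1$. The choice $\epsilon_k\equiv1$ amounts to omitting $\pi^k$. The total growth permitted up to iteration $k$ is

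$$Q_k=\prod_{t=1}^k(1+\epsilon_t).$$

For the policy (1) with $\beta_1\ge1$ and $\beta_2>0$, we have $k\epsilon_k\to\beta$ and $Q_k\asymp k^\beta$.

### B. A Lyapunov inequality

Define

$$\mathbf x^k=\mathbf X^k-\mathbf X^*,\qquad \mathbf v^k=\mathbf x^k-\mathbf x^{k-1},\qquad \mathbf d^k=\mathbf D^k+\nabla F(\mathbf X^*),$$

$$\Phi(\mathbf x)=F(\mathbf X^*+\mathbf x)-F(\mathbf X^*)-\langle\nabla F(\mathbf X^*),\mathbf x\rangle,\qquad \mathbf g^k=\nabla\Phi(\mathbf x^k).$$

The columns of $\mathbf d^k$ lie in the range of $S$. With $S^\dagger$ the pseudoinverse, the scaled dual error is $y_k=\alpha_k\langle\mathbf d^{k+1},S^\dagger\mathbf d^{k+1}\rangle^{1/2}$. The Lyapunov function of [1] becomes

$$V_k=\|\mathbf x^k\|^2+\gamma_k^2y_{k-1}^2+\tfrac12\|\mathbf v^k\|^2+2\gamma_k\alpha_k\Phi(\mathbf x^{k-1}).$$

The next lemma is a version of [1, Lemma 2] that retains the convex conjugate $\Phi^*$.

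**Lemma 1.** Under Assumptions 1–2, let $\mathcal D_k=\tau\|\mathbf v^{k+1}\|^2+2\alpha_k\Phi^*(\mathbf g^k)\ge0$. For all $k\ge1$,

$$V_{k+1}\le V_k-\mathcal D_k+(\gamma_{k+1}^2-1)y_k^2,\qquad y_k^2\le V_k-\mathcal D_k.\tag{4}$$

*Proof.* See Appendix A.

Every increase of the stepsize can therefore increase $V_k$. The proof of [1, Theorem 2] takes boundedness of the iterates from the convex analysis, where $\sigma^k$ is nondecreasing. That condition fails here whenever $\gamma_k>1$.

### C. Convergence guarantees

**Theorem 1** (linear convergence). Let Assumptions 1–2 hold, together with one of the following:

**(a)** $\sup_k(Q_{k+1}-Q_k)<\infty$;

**(b)** each $\nabla f_i$ is globally Lipschitz and $Q_k^{1/k}\to1$.

Then, from every initialization, $(\mathbf X^k,\mathbf D^k)$ converges R-linearly to $(\mathbf X^*,-\nabla F(\mathbf X^*))$.

*Proof.* See Appendix B.

Condition (a) has a simple explanation. The increase in (4) is of order $\epsilon_{k+1}y_k^2$. Under local smoothness, all we know about $\Phi^*$ at infinity is that it is superlinear, so $\mathcal D_k$ dominates any *fixed* multiple of $y_k$ once $y_k$ is large. This suffices if $\epsilon_{k+1}y_k$ is bounded. The a priori estimate $y_k=O(Q_k)$ gives exactly that under (a).

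## III. Beyond Linear Growth

### A. Locally smooth losses

**Theorem 2** (divergence for $\beta>1$). Suppose $k\epsilon_k\to\beta\in(1,\infty)$. There is $s_0>0$, depending only on $\{\epsilon_k\}$, $c_2$ and $\theta$, with the following property. Let $W$ satisfy Assumption 2, and suppose that $S\nu=s\nu$ for some $s\in(0,s_0]$ and some $\nu\in\mathbb R^{m\times r}$ whose rows have unit length.

Then, for every $\alpha_0>0$, there are $C^\infty$ strongly convex losses on $\mathbb R^{r+1}$ and a starting point $\mathbf X^{-1}=\mathbf X^0$ for which both the average of the agents' iterates and their consensus error are unbounded.

*Proof.* See Appendix C.

The network condition holds on every sufficiently long ring with Metropolis weights. Take rows $\nu_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$, so that $s=\frac23\sigma c\,(1-\cos\frac{2\pi}m)$ and $d=3$. It also holds for two agents with a small edge weight, with $\nu=(1,-1)^\top$ and $d=2$.

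In the construction, the pair (average, disagreement) traces an outward spiral. Along each arc, the agents slide on nearly level curves of their losses. The curvature estimate stays small, so the stepsize grows at the permitted rate and inflates the dual error. The dual error in turn pushes the agents outward. At the end of the arc they meet a much steeper wall and the stepsize collapses. The accumulated displacement survives the collapse, and the next arc starts from it.

### B. Globally smooth losses

**Theorem 3** (divergence under geometric growth). Suppose $\epsilon_k\ge\epsilon$ for all $k$, where $0<\epsilon\le\sqrt{1+c_2}-1$. Let $W$ be any matrix satisfying Assumption 2 with $\sigma(1-\lambda_2(W))\le\epsilon^2/32$, where $\lambda_2$ is the second largest eigenvalue.

Then, for every $\alpha_0>0$, there are strongly convex losses on $\mathbb R$ with globally Lipschitz derivatives, and a starting point $\mathbf X^{-1}=\mathbf X^0$, for which $\{\mathbf X^k\}$ is unbounded.

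*Proof.* See Appendix D.

### C. The two thresholds

Call a policy *safe* for a class of losses if $\mathbf X^k\to\mathbf X^*$ for every network, dimension, initialization and choice of losses in the class.

**Corollary 1.** Fix any admissible $\sigma,c,c_1,c_2$.

**(a)** The policy (1), with $\beta_1\ge1$ and $\beta_2>0$, is safe for locally smooth, strongly convex losses if and only if $(\beta_1-1)\beta_2\le1$.

**(b)** A nonincreasing policy is safe for globally smooth, strongly convex losses if and only if $\epsilon_k\to0$.

*Proof.* In (a), $Q_{k+1}-Q_k=\epsilon_{k+1}Q_k=O(k^{\beta-1})$. In (b), $\epsilon_k\to0$ implies $Q_k^{1/k}\to1$. So Theorem 1 gives sufficiency. Theorems 2 and 3, applied on long rings, give necessity. ∎

For example, under local smoothness the cap $(k+2)/(k+1)$ is safe and the cap $(k+10)/(k+1)$ is not. The latter is used in the ridge regression experiments of [1], whose losses are globally smooth and hence covered by Theorem 1(b).

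These thresholds concern guarantees valid on all networks; we do not determine the threshold on a fixed, well-connected network. Theorem 2 does not cover policies with $k\epsilon_k\to\infty$. Neither example applies to the convex tuning of [1] or to its local variant, which uses summable increments.

## Appendix A: Proof of Lemma 1

Let $\bar{\mathbf x}=\mathbf x^k+\gamma_k\mathbf v^k$. By (2),

$$\alpha_k\mathbf d^k=\alpha_k\mathbf d^{k+1}-S\bar{\mathbf x},\qquad \alpha_k\mathbf d^{k+1}=-\mathbf v^{k+1}-\alpha_k\mathbf g^k.$$

Expanding the squares gives

$$\begin{aligned}&\|\mathbf x^{k+1}\|^2+y_k^2-\|\mathbf x^k\|^2-\gamma_k^2y_{k-1}^2\\&\quad=\|\mathbf v^{k+1}\|^2-2\gamma_k\langle\mathbf v^{k+1},\mathbf v^k\rangle-\langle\bar{\mathbf x},S\bar{\mathbf x}\rangle-2\alpha_k\langle\mathbf g^k,\bar{\mathbf x}\rangle.\end{aligned}\tag{5}$$

Two consecutive primal updates yield

$$\gamma_k\mathbf v^k=\mathbf v^{k+1}+\alpha_k(\mathbf g^k-\mathbf g^{k-1})+S\bar{\mathbf x}.\tag{6}$$

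We have $\alpha_k\|\mathbf g^k-\mathbf g^{k-1}\|\le\theta\|\mathbf v^k\|$ by (3). Also $-2\langle\mathbf v,S\bar{\mathbf x}\rangle-\langle\bar{\mathbf x},S\bar{\mathbf x}\rangle\le\sigma\|\mathbf v\|^2$ for every $\mathbf v$. After substituting (6), the first three terms on the right of (5) therefore sum to at most

$$-(1-\sigma-\theta)\|\mathbf v^{k+1}\|^2+\theta\|\mathbf v^k\|^2.$$

For the last term, Fenchel's equality and convexity give

$$\langle\mathbf g^k,\bar{\mathbf x}\rangle\ge\Phi^*(\mathbf g^k)+(1+\gamma_k)\Phi(\mathbf x^k)-\gamma_k\Phi(\mathbf x^{k-1}).$$

Finally, $\gamma_{k+1}\alpha_{k+1}=\gamma_{k+1}^2\alpha_k\le(1+\gamma_k)\alpha_k$ and $\theta<1/2$. Hence

$$\|\mathbf x^{k+1}\|^2+y_k^2+\tfrac12\|\mathbf v^{k+1}\|^2+2\gamma_{k+1}\alpha_{k+1}\Phi(\mathbf x^k)\le V_k-\mathcal D_k,$$

which implies both inequalities in (4). ∎

## Appendix B: Proof of Theorem 1

If $\mathbf v^k=\mathbf v^{k+1}=0$ for some $k\ge1$, then (6) gives $S\mathbf x^k=0$, and (2) gives $\mathbf g^k+\mathbf d^{k+1}=0$. The method has then reached the solution and stays there. Otherwise, $L_k\ge\mu$ whenever $\mathbf v^k\ne0$, and $\gamma_k<2$, so $\bar\alpha=\sup_k\alpha_k<\infty$.

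Let $s_{\min}$ be the smallest positive eigenvalue of $S$. From (2) and (4),

$$\sqrt{s_{\min}}\,y_k\le\|\mathbf v^{k+1}\|+\alpha_k\|\mathbf g^k\|,\qquad V_{k+1}\le(1+\epsilon_{k+1})^2(V_k-\mathcal D_k).\tag{7}$$

*Boundedness under (a).* Condition (a) says that $\epsilon_{k+1}Q_k$ is bounded. It implies $\epsilon_k\to0$, whether or not $Q_k$ is bounded. By (4) and (7), $y_k\le Q_k\sqrt{V_1}$. Therefore

$$r_k=2\epsilon_{k+1}y_k/\sqrt{s_{\min}}$$

is bounded by some $\bar r$. Let $\ell$ be a Lipschitz constant of $\nabla\Phi$ on the ball of radius $\bar r$ around $0$. In the definition of $\Phi^*(\mathbf g^k)$, test a point of norm $r_k$ in the direction of $\mathbf g^k$. This gives $\Phi^*(\mathbf g^k)\ge r_k\|\mathbf g^k\|-\ell r_k^2/2$. With (7) and $C_0=1/\tau+\bar\alpha\ell$, we obtain

$$\mathcal D_k\ge2r_k\sqrt{s_{\min}}\,y_k-C_0r_k^2=4\epsilon_{k+1}y_k^2\,\big(1-C_0\epsilon_{k+1}/s_{\min}\big).$$

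For large $k$ this is at least $3\epsilon_{k+1}y_k^2\ge(\gamma_{k+1}^2-1)y_k^2$. By (4), $V_k$ is eventually nonincreasing, so the iterates are bounded.

*Linear rate.* In both cases, $\nabla\Phi$ is now $\bar L$-Lipschitz on a convex set containing $0$ and all $\mathbf x^k$. Induction in (3) gives $\alpha_k\ge\underline\alpha=\min\{\alpha_0,\theta/\bar L\}$. Strong convexity gives $\Phi^*(\mathbf g^k)\ge\mu\|\mathbf x^k\|^2/2$, so

$$\mathcal D_k\ge\tau\|\mathbf v^{k+1}\|^2+\underline\alpha\mu\|\mathbf x^k\|^2.$$

We also have $\|\mathbf g^k\|\le\bar L\|\mathbf x^k\|$ and $\Phi(\mathbf x^k)\le\bar L\|\mathbf x^k\|^2/2$. Together with the bound on $y_k$ in (7), these show that $V_{k+1}\le C\mathcal D_k$ for a constant $C$.

By (7), $(1+1/C)V_{k+1}\le(1+\epsilon_{k+1})^2V_k$. Thus $V_k\le Q_k^2(1+1/C)^{1-k}V_1$. Since $Q_k^{1/k}\to1$ and $\alpha_k\ge\underline\alpha$, both $\mathbf x^k$ and $\mathbf d^k$ tend to zero R-linearly. ∎

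## Appendix C: Proof of Theorem 2

### 1. Reduction to the plane

Given a $C^\infty$, $\mu$-strongly convex $\phi:\mathbb R^2\to\mathbb R$, define on $\mathbb R\times\mathbb R^r$

$$f_i(p,\chi)=\phi(p,\langle\nu_i,\chi\rangle)+\tfrac\mu2\|\chi-\langle\nu_i,\chi\rangle\nu_i\|^2.$$

These losses are $C^\infty$ and $\mu$-strongly convex. The iteration preserves states with rows $x_i^k=(p_k,q_k\nu_i)$ and dual rows $(0,d_k\nu_i)$. Since $\sum_i\nu_i=0$, the number $p_k$ describes the average and $q_k$ the consensus error.

Put $z_k=(p_k,q_k)$, $u_k=\alpha_kd_{k+1}$ and $G_k=\alpha_k\nabla\phi(z_k)$. Then (2) reads

$$u_k=\gamma_k\big(u_{k-1}+s(q_k-q_{k-1})\big)+sq_k,\qquad z_{k+1}=z_k-G_k-(0,u_k).\tag{8}$$

When $z_k\ne z_{k-1}$, the rule (3) is equivalent to

$$\gamma_k\le\bar\gamma_k,\qquad\|G_k-\gamma_kG_{k-1}\|\le\theta\|z_k-z_{k-1}\|,\qquad\text{with at least one equality.}\tag{9}$$

Both relations are invariant under the sign change $(z,u,G)\mapsto-(z,u,G)$. We construct an unbounded solution of (8)–(9), together with a function $\phi$ that has the required gradients.

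### 2. One arc

Set $B=\sup_kk\epsilon_k$ and $\rho=\min\{\beta-1,1\}/4$. Since $\beta\ge1+4\rho$, there is an integer $M\ge3$ such that, for all $n\ge0$ and $t\ge N:=M(n+1)$,

$$(1+3\rho)/t\le\epsilon_{n+t+1}\le\sqrt{1+c_2}-1.$$

Define

$$\Gamma=(M+1)^B,\qquad\delta=\min\{\theta/6,\,2^{-B-6}\},\qquad s_0=\delta^2\min\{\rho^2/2,\ \rho/(32\Gamma)\}.$$

Write $\eta=s/\delta^2$, $h_t=(1+\delta^2t^2)^{-1}$ and $w(\lambda)=\frac{\lambda}{1+\lambda^2}(1,\lambda)$. Note that $sh_t\le\eta/t^2$.

An *arc* starts at an iteration $n\ge0$. Within it, $z_t,u_t,G_t,\gamma_t$ denote the quantities at iteration $n+t$. It has $z_0=(-A,b)$ with $A\ge0$ and $b>0$, and $z_1=(-A,q_1)$. Its *data* $(q_1,u_1,\gamma_1)$ lie in the compact set

$$b/2\le q_1\le(1-s/2)b,\qquad sq_1\le u_1\le4sq_1,\qquad0\le\gamma_1\le2.\tag{10}$$

We set $G_t=-u_tw(\delta t)$ for $t\ge1$ and $\gamma_t=\bar\gamma_{n+t}\ge1$ for $t\ge2$. Then (8) becomes

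$$z_{t+1}=z_t+h_tu_t(\delta t,-1),\qquad u_{t+1}=\gamma_{t+1}(1-sh_t)u_t+sq_{t+1}\qquad(t\ge1).\tag{11}$$

The choice of $M$ and the bound $\epsilon_k\le B/k$ give

$$\gamma_{t+1}\ge1+\frac{1+3\rho}t\ \ (t\ge N),\qquad\gamma_{t+1}\le1+\frac Bt\ \ (t\ge1),\qquad\prod_{t=2}^{N+1}\gamma_t\le\Gamma.$$

**Lemma 2.** There are $c_*>0$ and $n_0\ge 1$, independent of $n$, $A$, $b$ and the data, such that the following hold.

**(i)** $u_t>0$ for all $t\ge1$, and (9) holds for all $t\ge2$.

**(ii)** Given $n,A,b$ and $R'>0$, there is one $T\ge2$ such that, for all data, $z_T=(A',-b')$ and $n'=n+T$ satisfy
$$n'\ge n_0,\qquad A'\ge c_*n'b',\qquad b'\ge(n')^{\rho/3}R',\qquad\|z_T-z_{T-1}\|\le b'/2.$$

**(iii)** If $n\ge n_0$, $A\ge c_*nb$ and $b\ge n^{\rho/3}R$ for some $R>0$, then the polygonal line $z_1z_2\cdots$ contains a point $(\hat p,-R)$ with $\hat p<-R$.

*Proof.* Put $\xi_t=tsq_{t+1}/u_t$. If $u_t>0$ and $u_t\ge tsq_t$, then (11) gives

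$$\xi_t\le1-tsh_t\le1-sh_t,\qquad u_{t+1}\ge(t+1)sq_{t+1}.\tag{12}$$

Since $u_1\ge sq_1$, these bounds persist as long as $u_t$ stays positive.

*Early iterations.* Let $\Gamma_t=\prod_{j=2}^t\gamma_j$. We claim that

$$q_t>0,\qquad u_t\le4\Gamma_t\,tsq_t\qquad(1\le t\le N+1).$$

This holds for $t=1$. If it holds at $t\le N$, then $q_{t+1}\ge(1-4\Gamma\eta/t)q_t>0$. Since $4\Gamma\eta\le1/4$, this gives $tq_t\le(t+\frac12)q_{t+1}$. Hence

$$0<u_{t+1}\le\big(4\Gamma_{t+1}(t+\tfrac12)+1\big)sq_{t+1}\le4\Gamma_{t+1}(t+1)sq_{t+1},$$

which proves the claim. Now multiply the one-step bounds on $q_{t+1}/q_t$, using $8\Gamma\eta\le\rho/4$ for the lower bound and $u_t\ge tsq_t$ for the upper bound. For $t\le N+1$ we obtain

$$\tfrac b2(et)^{-\rho/4}\le q_t\le b\,\omega_t,\qquad\text{where }\ \omega_t:=\prod_{j<t}(1-jsh_j)\to0\ \text{ as }t\to\infty.\tag{13}$$

*Late iterations.* We show that $\xi_t\ge-\rho$ for $t\ge N$, starting from $\xi_N>0$. If $\xi_t\ge-\rho$, then

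$$\frac{u_{t+1}}{u_t}=\gamma_{t+1}(1-sh_t)+\frac{\xi_t}t\ge1+\frac{1+3\rho-2\eta-\rho}{t}\ge1+\frac{1+\rho}t.$$

Because $\eta\le\rho^2/2$, it follows that

$$\xi_{t+1}=\frac{t+1}t\,\frac{u_t}{u_{t+1}}\,\xi_t-(t+1)sh_{t+1}\ge-\rho\,\frac{t+1}{t+1+\rho}-\frac\eta{t+1}\ge-\rho.$$

Thus $u_t>0$ and $|\xi_t|\le1$ for all $t\ge1$. We also have $u_{t+1}/u_t\le1+(B+1)/t$. By Bernoulli's inequality, for $t\ge N$,

$$u_t/t^{1+\rho/2}\ \text{ is nondecreasing},\qquad u_t/t^{B+1}\ \text{ is nonincreasing}.\tag{14}$$

*Proof of (i).* For $t\ge1$ we have

$$|u_{t+1}-\gamma_{t+1}u_t|=u_t\,|\xi_t/t-\gamma_{t+1}sh_t|\le2u_t/t.$$

Moreover, $\|w(\delta(t+1))\|\le2\delta t\sqrt{h_t}$ and $\|w'(\lambda)\|=(1+\lambda^2)^{-1}$. Since $\|z_{t+1}-z_t\|=u_t\sqrt{h_t}$,

$$\|G_{t+1}-\gamma_{t+1}G_t\|\le4\delta u_t\sqrt{h_t}+2\delta u_th_t\le\theta\|z_{t+1}-z_t\|.$$

The first relation in (9) holds with equality by construction.

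*Proof of (ii).* All estimates here are for large $T$ and are uniform in the data. By (12)–(14), $u_T/T$ is at least a positive constant times $T^{\rho/2}$. By (14),

$$\sum_{T/2\le t<T}h_tu_t\ge\frac{2^{-B-1}u_T}{6\delta^2T},\qquad\sum_{N\le t<T}h_tu_t\le\frac{2u_T}{\rho\delta^2T}.$$

Now sum the steps in (11), using $0<q_N\le b$ and $p_1=-A$. This gives

$$\frac{2^{-B-4}u_T}{\delta^2T}\le b'\le\frac{2u_T}{\rho\delta^2T},\qquad A'\ge\frac{2^{-B-5}u_T}\delta.$$

Furthermore, $\|z_T-z_{T-1}\|\le2u_T/(\delta T)\le2^{B+5}\delta b'\le b'/2$. The other three inequalities follow for large $T$, with $c_*=2^{-B-7}\rho\delta$.

*Proof of (iii).* For large $n$, (13) and $b\ge n^{\rho/3}R$ give $q_{N+1}>R$; we also have $N\ge1/\delta$. By (12) and (14),

$$h_tu_t\ge\frac{\eta\,q_{N+1}}{2t}\qquad(t\ge N+1).$$

Hence $q_{t_*}\le-q_{N+1}<-R$ at $t_*=\lceil e^{4/\eta}(N+1)\rceil=O(n)$. Let $(\hat p,-R)$ be the point at which the line crosses the level $-R$.

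On edge $t$, the horizontal displacement is $\delta t$ times the vertical drop. Splitting the edges at $t=\lceil\sqrt n\rceil$ and using (13), we get

$$\hat p+A\le\delta\sqrt n\,b+\delta t_*\big(b\,\omega_{\lceil\sqrt n\rceil}+R\big)=o(nb).$$

Since $A\ge c_*nb$ and $R\le b$, we conclude that $\hat p<-R$ once $n$ exceeds a suitable $n_0$. ∎

### 3. Joining the arcs

Call iteration $n$ *ready with radius $R$* if, possibly after a sign change, $z_n=(-A,b)$ and the following hold.

- **(R1)** $n\ge n_0$, $A\ge c_*nb$, $b\ge n^{\rho/3}R$, $b>R$, and $a:=\|z_n-z_{n-1}\|\in(0,b/2]$.
- **(R2)** Every earlier iterate has second coordinate less than $b$ and lies in
$$H=\operatorname{conv}\big(\{z_n\}\cup[-R,R]^2\big)+\{0\}\times[0,\infty).$$

Suppose that $n$ is ready and that (8)–(9) hold before iteration $n$. Suppose also that a $C^\infty$, $\mu$-strongly convex function $\psi$ satisfies $\alpha_k\nabla\psi(z_k)=G_k$ for all $k<n$. We append an arc, again using local indices.

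*Its length.* Choose $R'\ge R+1$ so that $[-R',R']^2$ contains all iterates so far and every possible $z_1$. Take $T$ from Lemma 2(ii).

By (11), the arc is the graph of a decreasing convex function. So $z_1,\dots,z_{T-1}$ lie on or below the chord $[z_1,z_T]$ and strictly above the level $q_T$. After a sign change, iteration $n+T$ is therefore ready with radius $R'$, whichever data in (10) are used.

*Its first two iterations.* Let $\gamma_0>0$ be small; we fix it below. Take $G_0=(0,\zeta)$, with $\zeta>0$ determined by

$$\|G_0-\gamma_0G_{-1}\|=\theta a.$$

Then (9) holds at $t=0$. As $\gamma_0\to0$, we have $\zeta\to\theta a$, $u_0\to sb$ and $q_1\to b-\theta a-sb$. The point $z_1$ lies directly below $z_0$.

A trial value $\gamma_1=\gamma\in[0,2]$ gives $u_1(\gamma)=(1+\gamma)sq_1+\gamma\,O(\gamma_0)$. Thus (10) holds for all such $\gamma$ when $\gamma_0$ is small. The continuous function

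$$\gamma\mapsto\|u_1(\gamma)w(\delta)+\gamma G_0\|$$

is at most $\delta sb<\theta\|z_1-z_0\|$ at $\gamma=0$. If it is at most $\theta\|z_1-z_0\|$ at $\gamma=\bar\gamma_{n+1}$, take $\gamma_1=\bar\gamma_{n+1}$. Otherwise take a $\gamma_1\in(0,\bar\gamma_{n+1})$ that gives equality. Either way (9) holds at $t=1$, and Lemma 2(i) covers the later iterations.

*Separation.* Let $\mathcal K$ be the union of $[-R,R]^2$ and the iterates before iteration $n$. Put $\ell_t(z)=\langle G_t,z-z_t\rangle$. We claim that, for $0\le t,j<T$,

$$\ell_t(z_{t+1})\le0,\qquad\ell_t(z_j)<0\ \ (j\ne t,t+1),\qquad\ell_t<0\text{ on }\mathcal K.\tag{15}$$

For $t=0$, this holds because all the points concerned lie below the level $b$.

For $t\ge1$, $G_t$ is a positive multiple of $-(1,\delta t)$, and $\langle(1,\delta t),(\delta j,-1)\rangle=\delta(j-t)$. So $\ell_t\le0$ on the polygonal line, strictly at every vertex other than $z_t$ and $z_{t+1}$. In addition, $\ell_t$ is strictly decreasing in both coordinates. It is therefore negative at $z_0$, and on $[-R,R]^2$ by Lemma 2(iii). Hence it is negative on $H$, and (R2) completes the proof of (15).

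The arc depends continuously on its data, and $\zeta\ge\theta a/2$ for small $\gamma_0$. By compactness of (10), the strict inequalities in (15) hold with a margin $\Delta>0$ independent of $\gamma_0$.

*Interpolation.* Let $E>0$ bound $|\langle\nabla\psi(z_t),z-z_t\rangle|$ for all $t<T$, all $z\in\mathcal K\cup\{z_0,\dots,z_{T-1}\}$ and all data. Define the affine functions

$$\Lambda_t(z)=2E(t+1)+\big\langle G_t/\alpha_{n+t}-\nabla\psi(z_t),\,z-z_t\big\rangle,\qquad0\le t<T.$$

Since $\alpha_{n+t}\le2^T\gamma_0\alpha_{n-1}$, we can now fix $\gamma_0$ so small that

$$\Delta/\alpha_{n+t}>(2T+1)E\qquad(0\le t<T).\tag{16}$$

Then $\Lambda_t<0$ on $\mathcal K$ and at each $z_j$ with $j\ne t,t+1$. For $t+1<T$ we also have

$$\Lambda_t(z_{t+1})\le(2t+3)E<\Lambda_{t+1}(z_{t+1}).$$

Consequently, the convex function $\max\{0,\Lambda_0,\dots,\Lambda_{T-1}\}$ vanishes near $\mathcal K$ and coincides with $\Lambda_t$ near $z_t$. Convolution with a narrow, even mollifier preserves these properties and makes the function $C^\infty$. Adding it to $\psi$ produces the required gradients at $z_0,\dots,z_{T-1}$ and changes nothing near $\mathcal K$.

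*The first arc.* Start with $n=0$ and $z_{-1}=z_0=(0,1)$, so that $u_0=s$. Take $G_0=(0,1/4)$. Then $q_1=3/4-s$ and $u_1=(1+\gamma_1)sq_1$, so (10) holds. Choose $R'$, $T$ and $\gamma_1$ as above, and take $\mathcal K=\emptyset$ and $\psi=\mu\|z\|^2/2$. Here $\alpha_0$ is given but $E=O(\mu)$, so (16) holds for sufficiently small $\mu>0$.

*Conclusion.* Repeat the construction indefinitely. Each new summand vanishes on $[-R,R]^2$, and $R\to\infty$, so the sum is locally finite. It defines a $C^\infty$, $\mu$-strongly convex $\phi$ with all the prescribed gradients. By (8)–(9), the constructed sequence is the one ADOLF generates. By (R1), $|p_n|$ and $|q_n|$ tend to infinity along the ready iterations. ∎

## Appendix D: Proof of Theorem 3

Let $s=\sigma(1-\lambda_2(W))$, and let $\nu\in\mathbb R^m$ be an eigenvector of $S$ for $s$. Multiplying the losses by a constant and dividing $\alpha_0$ by it leaves $\mathbf X^k$ unchanged. We may thus assume $\alpha_0=\theta$. Set

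$$\eta=\min\{\epsilon/16,\theta/2\},\qquad K=\frac{600}{\eta s^2},\qquad\mu=\frac{\eta s^2}{1800K^2}.$$

We construct a scalar function $\phi$ whose derivative is continuous and piecewise linear, with slopes in $\{\mu,1\}$. Take $f_i(x)=\nu_i^2\phi(x/\nu_i)$ if $\nu_i\ne0$, and $f_i(x)=x^2/2$ otherwise.

The iteration preserves the form $\mathbf X^k=\nu x_k$, and $L_k$ is the secant slope of $\phi'$ between $x_{k-1}$ and $x_k$. In particular, $\alpha_k\ge\theta$ for all $k$. With $v_k=x_k-x_{k-1}$, identity (6) becomes

$$v_{k+1}=\gamma_k(1-s-\alpha_{k-1}L_k)v_k-sx_k.\tag{17}$$

*Sweeps.* A sweep of size $A$ starts at iteration $n$ if, possibly after the reflection $x\mapsto-x$, the following hold.

- $x_n=-A$, $\alpha_n=\theta$ and $sA\le v_{n+1}\le A$.
- $\phi'$ has been fixed on $[-A,A/K]$, which contains all earlier iterates.
- For some $b\in[A/5,A]$, its slope is $1$ on $[-A,-b]$ and $\mu$ on $[-b,-A/K]$.

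For the first sweep, take $x_{-1}=x_0=-1$, $\phi'(-1)=0$, slope $\mu$, and $A=b=1$. Then $v_1=s$.

Given a sweep, extend $\phi'$ to the right with slope $\mu$. Let $n'$ be the first later index with $x_{n'}\ge KA$. We show by induction that, for $n<k\le n'$,

$$v_k\ge\frac{sA}5,\qquad v_k\ge\frac{\epsilon x_k}8,\qquad\alpha_{k-1}\le25\Big(\frac{v_k}{sA}\Big)^2,\tag{18}$$

and that $\gamma_k\ge1$ for $n<k<n'$. The bounds (18) hold for $k=n+1$. While the iterates increase, (17) also gives

$$v_{k+1}\le2v_k+sA\le3(x_k+A).\tag{19}$$

Assume (18) up to some $k<n'$.

*Case 1: $k=n+1$ or $x_{k-1}<-b$.* Here $\alpha_{k-1}=\theta$, because either $k-1=n$ or $L_{k-1}=1$. Hence $\gamma_k\ge1$. Substituting $x_k=x_{k-1}+v_k$ in (17) gives

$$v_{k+1}\ge(1-2s-\theta)v_k-sx_{k-1}\ge v_k/3+sA/5.$$

It follows that $x_{k+1}\le v_k+v_{k+1}\le4v_{k+1}$. Since $\alpha_k\le2\theta\le1$, (18) holds at $k+1$.

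*Case 2: $k\ge n+2$ and $x_{k-1}\ge-b$.* By (19), $v_k\le6KA$. If $x_{k-1}\ge A/K$, then $L_k=\mu$. Otherwise $v_k\le6A$ and $L_k\le\mu+2A/(Kv_k)$. In either case, (18) gives

$$\alpha_{k-1}L_k\le\frac{900K^2\mu}{s^2}+\frac{300}{Ks^2}=\eta\le\frac\theta2.$$

The curvature bound in (3) is therefore inactive. Since $\gamma_{k-1}\ge1$, we get $\gamma_k\ge1+\epsilon$. By (17), (18) and $s\le\epsilon^2/32$,

$$\frac{v_{k+1}}{v_k}\ge\gamma_k-2(s+\eta)-\frac{8s}\epsilon\ge\gamma_k-\frac\epsilon2\ge\max\Big\{1+\frac\epsilon2,\ \sqrt{\gamma_k}\Big\}.$$

This preserves the first and third bounds in (18). The second follows from $(1+\epsilon/2)^{-1}+\epsilon/8\le1$.

*The next sweep.* By (18), $n'$ is finite. Put $A'=x_{n'}$ and $b'=x_{n'-1}$. By (19), $A'\le4b'+3A$, so $b'\ge A'/5$.

Change the slope of $\phi'$ to $1$ on $[b',A']$. No gradient in $(b',A']$ has been used yet, so the iterates up to $x_{n'}$ are unchanged. Now $L_{n'}=1$ and $\alpha_{n'}=\theta$.

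Let $j>n$ be the first index with $x_j\ge0$; then $v_j\le3A$. For $j\le k<n'$, (17) gives $v_{k+1}/\alpha_k\le v_k/\alpha_{k-1}$. Hence

$$\alpha_{n'-1}\ge\frac{\theta v_{n'}}{3A}\ge\frac{\theta\epsilon K}{24}\ge1.$$

Thus $\gamma_{n'}\le\theta$, and the coefficient of $v_{n'}$ in (17) lies in $[-\theta,0]$. It follows that $sA'\le-v_{n'+1}\le A'$.

Finally, extend $\phi'$ with slope $\mu$ from $-A$ down to $-A'/K$. After reflection, a sweep of size $A'\ge KA$ starts at $n'$. Repeating the construction defines $\phi'$ on all of $\mathbb R$, with slopes in $\{\mu,1\}$, and the iterates are unbounded. ∎
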